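\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pib}{\pi^{\mathrm b}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\kl}{kl}

\title{Safety without a Model: Minimax-Optimal Learning of\\ Constrained MDPs with Stochastic Thresholds in Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether safe reinforcement learning needs a model of the environment. We consider constrained Markov decision processes (CMDPs) with $S$ states, $A$ actions, horizon $H$ and $m$ constraints, whose thresholds are seen only through noisy samples. Over $T$ episodes, model-based algorithms attain regret of order $\sqrt T$, while the best worst-case bound for a model-free algorithm has been of order $T^{4/5}$. We close this gap with \textit{Damped Replay Primal-Dual} (\textit{DRPD}), which stores $\cO(SAH+m)$ numbers. Its regret and constraint violation are $\tilde{\cO}(\sqrt{H^3SAT})$, plus a term polynomial in $S$, $A$, $H$ and logarithms. The leading term is minimax optimal. The bound allows no cancellation between episodes, depends on $m$ only through logarithms, and does not require Slater's condition. Given a strictly safe policy, a variant satisfies every constraint in every episode. We also show where a model becomes necessary. If a single threshold is redrawn and announced before each episode, then sublinear regret and violation require $\Omega(S^2AH\log A)$ bits of memory.
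\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent that prescribes a treatment or controls a vehicle has to respect safety limits while it learns. Constrained Markov decision processes (CMDPs) express such limits as thresholds on expected cumulative utilities \cite{altman}. The thresholds may themselves be uncertain. Zuo and He \cite{zuo} formalised this by letting the agent observe only noisy samples of them, and their algorithm SPOT has $\tilde{\cO}(\sqrt T)$ regret and violation under Slater's condition.

SPOT, like the methods it builds on \cite{efroni}, stores an estimate of the transition kernel and of every constraint function. This takes $S^2AH+mSAH$ numbers. A tabular algorithm is called \emph{model-free} if it needs only $o(S^2AH)$ numbers \cite{jin}. Without constraints, model-free algorithms attain the minimax regret $\tilde\Theta(\sqrt{H^3SAT})$ for large $T$ \cite{zhang,li}. With one known constraint, the best worst-case guarantee we know of is the $\tilde{\cO}(\xi^{-1}H^4\sqrt{SA}\,T^{4/5})$ regret of Triple-Q, where $\xi$ is the Slater margin \cite{wei}. Its authors left open what the optimal model-free regret is.

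The obstacle is that Lagrange multipliers move during learning. Each move changes the reward being optimised and makes the stored value estimates stale. A model-based agent can plan again, but a model-free agent has discarded the data it would need. We therefore ask:
\begin{quote}
\centering
\textit{Does an agent need a model of its environment in order to meet uncertain safety thresholds at the optimal rate?}
\end{quote}
The answer is no when the thresholds are fixed and observed with noise, and yes when they change between episodes. Our \textbf{contributions} are as follows.

\begin{itemize}[leftmargin=12pt]
\item \textbf{The minimax rate without a model.} DRPD stores $\cO(SAH+m)$ numbers, so it keeps neither the transitions nor the constraint functions. Its regret and violation are $\tilde{\cO}(\sqrt{H^3SAT})$ up to an additive polynomial term (Theorem~\ref{thm:main}). Errors are not allowed to cancel between episodes, and the only assumption is that a feasible policy exists. This settles the question of \cite{wei} to leading order, up to logarithms. The degree of the additive polynomial is large.
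\item \textbf{Model-free safety in every episode.} Given a strictly safe policy, a variant with the same memory has $\tilde{\cO}(\sqrt T)$ regret and no violation in any episode (Theorem~\ref{thm:safe}).
\item \textbf{A setting in which a model is necessary.} When one threshold is redrawn and announced before each episode, every learner with $o(S^2AH\log A)$ bits suffers linear regret or violation (Theorem~\ref{thm:lower}).
\end{itemize}

\textbf{Related Works.} Efroni et al.\ \cite{efroni} gave model-based $\sqrt T$ bounds for CMDPs, and Liu et al.\ \cite{liuyang} obtained near-optimal online sample complexity for one constraint with a model-based method. Bounds without cancellation have been studied for primal-dual methods \cite{muller,stradi,flex} and, without strict feasibility, for linear CMDPs \cite{zhoulinear}. Model-based algorithms that are safe in every episode appear in \cite{liuzero,yu,stradihard}, and \cite{liuzero} proposed model-free versions as future work.

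Among model-free methods, Zhou et al.\ \cite{pri} improved Triple-Q to $\tilde{\cO}(H\sqrt T)$. Their result assumes Slater's condition and a well-separated instance, and it holds once $T$ exceeds an instance-dependent value. The algorithm of Ghosh et al.\ \cite{ghosh} has $\sqrt T$ regret but refits to all past transitions, which in the tabular case amounts to storing transition counts. Stochastic primal-dual methods for the linear programme of an MDP use little memory, but they assume a simulator \cite{wang,jinsidford} or data that already cover an optimal policy \cite{chen}. The last of these is the closest to our inner routine. It treats discounted CMDPs under Slater's condition and is one horizon factor above its lower bound. Sun et al.\ \cite{sun} separated model-based from model-free RL under function approximation, with a definition based on information rather than memory.

\section{Preliminaries}

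\paragraph{Constrained Markov decision process (CMDP)} An episode starts in a fixed state $s_1$ and has $H$ steps. Each step has its own set of at most $S$ states, and there are $A$ actions. A \emph{pair} $x=(s,a)$ thus determines its step, and there are at most $D:=SAH$ pairs. Visiting $x$ at step $h$ produces an \emph{outcome}: a reward $\tilde r$, utilities $\tilde g_i$ and threshold samples $\tilde\alpha_i$ for $i\in[m]$, all in $[0,1]$, and a next state $s'\sim p(\cdot\mid x)$. The outcome is drawn independently of the past from an unknown law that depends only on $x$. We write $\E_x$ for expectation under this law. As in \cite{zuo}, $\E_x[\tilde\alpha_i]=\alpha_{i,h}$, and the latent threshold of constraint $i$ is $\alpha_i=\sum_h\alpha_{i,h}$. Known thresholds are a special case.

\paragraph{Value functions and objective functions} Let $\Pi$ be the class of randomised policies that may depend on the states and actions seen earlier in the episode. It includes mixtures, which draw one policy at the start of the episode. Let $V_r^\pi$ and $V_{g_i}^\pi$ be the expected totals of $\tilde r$ and $\tilde g_i$. The objective is
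\[
v^\star:=\max_{\pi\in\Pi}\{V_r^\pi:\ V_{g_i}^\pi\ge\alpha_i\ \ \forall i\in[m]\}.
\]
We assume only that this problem is feasible.

\paragraph{Training process} The agent executes a policy $\pi_t$ in episode $t\in[T]$ and observes the outcomes along its own trajectory. It has no simulator. We use the \emph{strong} regret and violation
\[
\cR_T^+(r):=\sum_{t=1}^T[v^\star-V_r^{\pi_t}]_+,\qquad
\cR_T^+(g):=\sum_{t=1}^T\max_{i\in[m]}[\alpha_i-V_{g_i}^{\pi_t}]_+ .
\]
They are upper bounds on the signed sums used in \cite{zuo,wei}.

\paragraph{Other notations} For a confidence level $\delta\in(0,1)$, let $L$ be a sufficiently large absolute multiple of $\ln(2(m+1)DT/\delta)$. Products and ratios of vectors are taken entrywise, and $y(s):=\sum_ay(s,a)$. In upper bounds we count memory in stored real numbers, as in \cite{jin,wei}.

\section{Learning without a Model: A Max-Min Perspective}

We first turn the CMDP into a family of max-min problems. We then describe how to learn about other policies while executing a single good one, and finally give the algorithm.

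\subsection{Stochastic Thresholds as Objectives}

Fix a target value $v\in[0,H]$. From each outcome form the vector $\tilde f\in[0,1]^{m+1}$ given by
\begin{equation}\label{eq:f}
\tilde f_0=\tfrac12(1+\tilde r-v/H),\qquad \tilde f_i=\tfrac12(1+\tilde g_i-\tilde\alpha_i)\quad(i\in[m]).
\end{equation}
The thresholds enter only here, so they need no estimator of their own. Put $f_i(x)=\E_x\tilde f_i$ and
\[
F(\pi):=\min_{0\le i\le m}V^\pi_{f_i},\qquad F^\star:=\max_{\pi}F(\pi),\qquad \Pi_\eps:=\{\pi\in\Pi:F(\pi)\ge F^\star-\eps\}.
\]
Maximising $F$ is the same as minimising the largest shortfall
\[
\phi_v(\pi):=\max\Big\{v-V_r^\pi,\ \max_{i\in[m]}(\alpha_i-V_{g_i}^\pi)\Big\}=H-2F(\pi).
\]

\subsection{Truncation, Coverage and Replay}\label{sec:replay}

\paragraph{Truncation} The algorithm keeps a set $\cK\ni s_1$ of \emph{retained} states. It \emph{cuts} each trajectory at its first state outside $\cK$ and ignores the rest. Let $\cut(\pi)$ be the probability of a cut, and let $q^\pi(x)$ be the probability of visiting $x$ before any cut. From now on, pairs are pairs at retained states, and occupancy measures are these truncated ones. Writing $F(q):=\min_i\langle q,f_i\rangle$, we have
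\begin{equation}\label{eq:cut}
F(q^\pi)\le F(\pi)\le F(q^\pi)+H\cut(\pi).
\end{equation}

\paragraph{Coverage} At any time the agent executes one Markov \emph{behaviour policy} $\pib$, which is uniform outside $\cK$. Its occupancy measure is denoted by $\mu$. We measure how well it covers $q$ by
\[
\cov(q\mid\mu):=\sum_xq(x)/\mu(x).
\]

\paragraph{Replay} The agent can sample a cut trajectory of another Markov policy $\pi$ while executing only $\pib$. It keeps a virtual state $s$, initially $s_1$, and draws $a\sim\pi(\cdot\mid s)$. It then runs fresh episodes of $\pib$ until one visits $(s,a)$ before being cut. It copies the outcome of that visit, moves the virtual state, and repeats. The copied outcome has the correct law, so the result is an exact sample. One such \emph{replay} uses $\cov(q^\pi\mid\mu)$ episodes on average. This is the queue-based evaluator of Mandel et al.\ \cite{mandel}, with waiting in place of storage.

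\subsection{A Damped Primal-Dual Approach for CMDPs with Stochastic Thresholds}

A dual variable $z=(\lambda,V)$ consists of a probability vector $\lambda$ on $\{0,\dots,m\}$ and a function $V:\cK\to\mathbb R$. We set $V=0$ outside $\cK$ and after step $H$. The temporal-difference error of an outcome at $(s,a)$ is
\[
\Delta(z):=\lambda^\top\tilde f+V(s')-V(s),
\]
and $\Delta_h(z)$ is its value at step $h$ of a trajectory. The primal variable is a weight $w(x)$ for each pair, and $\mu w$ plays the role of an occupancy measure.

The core routine is Algorithm~\ref{alg:improve}. It takes an accuracy $\eps$, a coverage bound $C\ge D$ and an integer $Z\ge\max\{C,L\}$. Let $c_0$ and $c_1$ be large integer constants, and put $\Gamma=Z^{c_1}$ and $J=\Gamma^4$. If $\eps>\Gamma^{-30}$, the routine first multiplies $\eps$ and all observed $\tilde f$ by $\Gamma^{-30}/\eps$. It lets $n$ be the least multiple of $J$ with $n\ge c_0H^2CL^2/\eps^2$, and sets
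\[
N=n/J,\qquad N'=\lceil N/C\rceil,\qquad R=H\sqrt{Cn},\qquad \eta=C/R,\qquad \kappa=\eps/(100D).
\]

\begin{algorithm}[ht]
\caption{\textsc{Improve}$(\cK,\pib,\eps,C,Z)$}\label{alg:improve}
\begin{algorithmic}[1]
\STATE Execute $\pib$ for $n$ episodes and let $\hat\mu(s)$ be the frequency of $s\in\cK$ in the cut trajectories
\STATE Set $w_1=\bar w_0=\mathbf 1$, $V_1=0$, $\lambda_1$ uniform and $\hat y=0$; write $z_k=(\lambda_k,V_k)$
\FOR{phase $j=1,\dots,J$}
\STATE Let $\pi^{(j)}(a\mid s)\propto\pib(a\mid s)\,\bar w_{j-1}(s,a)$
\FOR{round $k=(j-1)N+1,\dots,jN$}
\STATE Execute $\pib$ once; let $X_k(x)$ be the observed $\Delta(z_k)$ if the cut trajectory visits $x$, and $0$ otherwise
\STATE With probability $1-1/C$ put $\ell_k=0$; otherwise replay $\pi^{(j)}$, obtaining pairs $x_1,x_2,\dots$, and put
\[
\ell_k(z)=C\Big[V(s_1)+\sum_h\omega_k(x_h)\big(\Delta_h(z)+5\eta\Delta_h(z)^2\big)\Big],\qquad \omega_k:=w_k/\bar w_{j-1}
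\]
\STATE Update primal variables: let $\tilde w=w_k\exp(\gamma_k)$, where
\[
\gamma_k=\eta X_k+\eta^2X_k^2+\frac{\eta\kappa}{w_k}-\frac1N\ln\frac{w_k}{\bar w_{j-1}},
\]
and set $w_{k+1}=\max\big\{\tfrac1{16},\ \tilde w\min\{1,2C/\|\tilde w\|_1\}\big\}$
\STATE Update dual variables:
\[
\lambda_{k+1}\propto\lambda_k\exp\big(-\nabla_\lambda\ell_k(z_k)/R\big),\qquad V_{k+1}=V_k-\eps\Gamma\,\nabla_V\ell_k(z_k)/\hat\mu
\]
\ENDFOR
\STATE Let $\bar w_j$ be the average of $w_k$ over phase $j$
\STATE Replay $\pi^{(j)}$ a further $N'$ times; at each visit to a pair $x$, add $\bar w_j(x)/(JN'\bar w_{j-1}(x))$ to $\hat y(x)$
\ENDFOR
\RETURN the Markov policy that is proportional to $\hat y$ on $\cK$ and uniform elsewhere
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:refine} solves one max-min problem by repeatedly halving $\eps$ and enlarging $\cK$. Its parameters are
\begin{gather*}
C_0=300D,\qquad C_1=9HDC_0^2,\qquad Q=SHC_1,\qquad G=16SH^2C_0Q,\\
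Z=\lceil\max\{2AC_0G,L\}\rceil,\qquad \eps_{\min}=LH\sqrt{D/T}.
\end{gather*}

\begin{algorithm}[ht]
\caption{\textsc{Refine}$(v)$}\label{alg:refine}
\begin{algorithmic}[1]
\STATE Define $\tilde f$ by \eqref{eq:f}; set $\cK=\{s_1\}$, $\pib$ uniform and $\eps=G$
\WHILE{$\eps>\eps_{\min}$}
\IF{$\eps\ge Q\eps_{\min}$}
\REPEAT
\STATE \emph{Test:} execute $\pib$ for $\lceil8LG/\eps\rceil$ episodes
\IF{at least a fraction $\eps/G$ of them are cut at the same state $s$}
\STATE \emph{Expand:} add one such $s$ to $\cK$, then set $\pib\gets\textsc{Improve}(\cK,\pib,\eps,C_1,Z)$
\ENDIF
\UNTIL{the test finds no such state}
\ENDIF
\STATE \emph{Halve:} set $\pib\gets\textsc{Improve}(\cK,\pib,\eps,C_0,Z)$, then $\eps\gets\eps/2$
\ENDWHILE
\STATE Execute $\pib$ in all remaining episodes
\end{algorithmic}
\end{algorithm}

\paragraph{DRPD algorithm} Algorithm~\ref{alg:main} lowers the target $v$ towards $v^\star$ whenever the observed shortfall shows that $v$ is out of reach. It follows the inexact secant method of Aravkin et al.\ \cite{aravkin}. Its budget is $B=2B_0+3H\sqrt{TL}$, where $B_0$ is the bound in Lemma~\ref{lem:refine} below. If a step of any of the three algorithms is undefined, the agent plays arbitrarily from then on. This happens only outside the success event.

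\begin{algorithm}[ht]
\caption{\textbf{DRPD}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $v_1=H$
\FOR{run $l=1,2,\dots$, until $T$ episodes have been played}
\STATE Start \textsc{Refine}$(v_l)$ afresh; for each $0\le i\le m$, sum $H-2\sum_{h=1}^H\tilde f_{i,h}$ over its (uncut) episodes
\STATE End the run when one of these sums reaches $10B$; let $\tau_l$ be its length and $b_l=9B/\tau_l$
\STATE Set $v_{l+1}=v_l-d_l$, where $d_1=b_1$ and $d_l=d_{l-1}b_l/(\frac43b_{l-1}-b_l)$ for $l\ge2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Key differences and their significance}
\begin{itemize}[leftmargin=12pt]
\item \textbf{Replay and damping vs.\ plain stochastic gradients.} In the usual analysis, learning $V$ from noisy gradients costs extra factors of $S$ and $H$. A replayed trajectory conserves flow exactly, so its $V$-gradient almost vanishes when $w_k$ is close to $\bar w_{j-1}$. The last term of $\gamma_k$, which we call damping, keeps them close. Its cost telescopes, however many phases there are. The combination is related to variance reduction around a proximal centre in matrix games \cite{carmon}.
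\item \textbf{Squared errors in the dual loss.} The variance of the primal update is charged to the dual player, whose comparator is a true value function. The law of total variance then gives the optimal power of $H$, as it does in model-based analyses \cite{azar}. The term $\eta^2X_k^2$ is a second-order correction of the kind used in \cite{steinhardt}.
\item \textbf{A barrier vs.\ optimistic planning.} The term $\eta\kappa/w_k$ comes from a logarithmic barrier, which \cite{levy} also uses to explore with occupancy measures. It makes the next behaviour policy cover every near-optimal policy.
\end{itemize}

\section{Theoretical Analysis}

This section states the guarantees and outlines their proofs. Complete proofs are in the appendices.

\subsection{Reward Regret and Constraint Violation under Latent Thresholds}

\begin{theorem}[Minimax regret and violation in linear memory]\label{thm:main}
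There is an absolute constant $c$ with the following property. On every feasible CMDP with stochastic thresholds, with probability at least $1-\delta$, DRPD satisfies
\[
\cR_T^+(r)+\cR_T^+(g)\le\cO\big(L^2\sqrt{H^3SAT}\big)+(SAHL)^{c}.
\]
It stores $\cO(SAH+m)$ numbers and performs $\cO(SAH+mH)$ operations per episode.
\end{theorem}

\begin{remark}
An unconstrained MDP is a CMDP with zero thresholds. Suppose that $A\ge2$, that $S=3+(A^d-1)/(A-1)\ge6$ for an integer $d\le H/3$, and that $T\ge SAH$. Then every algorithm, whatever its memory, has expected regret $\Omega(\sqrt{H^3SAT})$ on some MDP \cite{domingues}. So Theorem~\ref{thm:main} is optimal up to logarithms once $T\ge(SAHL)^{2c}$. This condition involves no gap or margin of the instance. The exponent $c$ is large and we have not tried to reduce it.
\end{remark}

\paragraph{Proof sketch} The proof has one step for each algorithm.

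\paragraph{Step 1} One call of \textsc{Improve} improves both the value and the coverage. This is the main technical result, and it is proved in Appendix~\ref{app:improve}.

\begin{lemma}[Improvement step]\label{lem:improve}
Suppose that $\min_x\mu(x)\ge\eps/Z$ and $F(\mu)\ge\max_qF(q)-\frac32\eps$, where $q$ ranges over occupancy measures. On the success event (Appendix~\ref{app:success}), \textsc{Improve} uses at most $\cO(c_0H^2CL^2/\eps^2)+Z^{c_2}$ episodes, for a constant $c_2$. If it finishes within the $T$ episodes, then the occupancy measure $\mu'$ of its output satisfies
\begin{equation}\label{eq:improve}
F(q)-F(\mu')+\frac{\eps}{200D}\cov(q\mid\mu')\le\frac\eps4
\end{equation}
for all occupancy measures $q$ with $\cov(q\mid\mu)\le C$.
\end{lemma}

\paragraph{Step 2} By induction, the behaviour policy stays in $\Pi_\eps$ and covers all of $\Pi_\eps$ with $\cov\le300D$. Halving $\eps$ then takes about $H^2D/\eps^2$ episodes, and each of them loses at most $\eps$.

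\begin{lemma}[Max-min learning]\label{lem:refine}
Let $\eps_t$ be the value of $\eps$ in episode $t$ of \textsc{Refine}. On the success event, $\pi_t\in\Pi_{\eps_t}$ for all $t\le T$, and $\sum_{t\le T}\eps_t\le B_0$, where $B_0=\cO(LH\sqrt{DT})+(DL)^{\cO(1)}$ depends only on $S,A,H,T,L$.
\end{lemma}

\paragraph{Step 3} The function $v\mapsto\min_\pi\phi_v(\pi)$ is convex and vanishes at $v^\star$. The secant steps never pass $v^\star$, and there are $\cO(L)$ of them, however flat the function is. This is why Slater's condition is not needed. Each run costs $\cO(B)$.

\subsection{Safety in Every Episode}

DRPD knows an upper bound on the violation of each policy before executing it. It can therefore offset that violation by mixing with a safe policy, as in \cite{stradihard}.

\begin{theorem}[Zero violation without a model]\label{thm:safe}
Suppose that the agent knows a Markov policy $\pi^0$ and $\xi\in(0,H]$ with $V_{g_i}^{\pi^0}\ge\alpha_i+\xi$ for all $i$. There is an algorithm that stores $\cO(SAH+m)$ numbers, executes a mixture of two Markov policies in each episode, and with probability at least $1-\delta$ satisfies
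\[
\cR_T^+(g)=0,\qquad \cR_T^+(r)\le\frac H\xi\Big(\cO\big(L^3\sqrt{H^3SAT}\big)+(SAHL)^{\cO(1)}\Big).
\]
\end{theorem}

\subsection{Memory-Performance Trade-Off under Announced Thresholds}

A stochastic threshold can also be a limit that really differs between episodes, such as the tolerance of each new patient. In the \emph{announced} setting, $m=1$ and a threshold $\alpha^t$ is drawn independently from a known law and shown before episode $t$. Regret and violation in that episode are measured in the CMDP with threshold $\alpha^t$. A learner has \emph{$b$ bits} if $\pi_t$ is determined by $t$, $\alpha^t$, an independent random seed, and a string in $\{0,1\}^b$ computed from the earlier episodes.

\begin{theorem}[Announced thresholds require a model]\label{thm:lower}
There is an absolute constant $c'>0$ with the following property. For $S\ge10$, $A\ge2$ and $H\ge3$, there are a threshold law and a finite family of CMDPs that differ only in their transitions, and in which every announced threshold is feasible. On a uniformly random member, every learner with at most $c'S^2AH\log_2A$ bits has
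\[
\E\big[\cR_T^+(r)+\cR_T^+(g)\big]\ge\frac{c'\,T}{S^2A^2}\qquad\text{for all }T.
\]
\end{theorem}

\paragraph{Proof sketch} Each threshold corresponds to a Lagrange multiplier. We hide $\Theta(S)$ permutations of the actions in the transitions out of each state. As the multiplier increases, the best action runs through these permutations. A learner that is usually right must remember a constant fraction of their entropy. Details are in Appendix~\ref{app:lower}.

\paragraph{Practical implications} A table of transition counts takes $\cO(S^2AH\log T)$ bits. So, up to logarithms, an agent that must serve varying thresholds needs as much memory as the whole empirical model. Noise in fixed thresholds has no such cost, and each additional constraint needs only a constant number of stored values.

\section{Conclusion}

Model-free learning of CMDPs attains the minimax rate of unconstrained RL, even with many constraints, unknown thresholds, no Slater margin and no cancellation of errors. In contrast, a single threshold that varies between episodes forces memory of the order of a full model. Our upper bound determines the leading term only, and the parameters of DRPD are far too conservative for practical use. Whether a model-free algorithm can be optimal for every $T$ remains open.

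\clearpage
\appendix

\section{Summary of Notation}

The following notation refers to one call of \textsc{Improve}. Round $k$ always belongs to phase $j$.

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Description} & \textbf{Notation}\\
\midrule
Expectation given everything before round $k$ & $\E_k$\\
Occupancy measure of $\pi^{(j)}$ & $q_j$\\
Its ratio to the intended flow & $\beta_j=q_j/(\mu\bar w_{j-1})$\\
Flow of round $k$ & $y_k=q_j\omega_k=\beta_j\mu w_k$\\
Average flows & $\bar y_j=\beta_j\mu\bar w_j$, \ $\bar y=\frac1J\sum_j\bar y_j=\frac1n\sum_ky_k$\\
Relative entropy & $\kl(u,w)=u\ln(u/w)-u+w$\\
Distances from $\bar w_{j-1}$ & $U_k=\|\omega_k-1\|_\infty$, \ $K_k=\sum_x\kl(w_k(x),\bar w_{j-1}(x))$\\
Norm and dual norm on $\mathbb R^{\cK}$ & $\|V\|^2=\sum_s\hat\mu(s)V(s)^2$, \ $\|u\|_*^2=\sum_su(s)^2/\hat\mu(s)$\\
Penalised Lagrangian & $\cL(y,z)=V(s_1)+\sum_xy(x)\E_x[\Delta(z)+5\eta\Delta(z)^2]$\\
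Flow residual at $s\in\cK$ & $\rho_y(s)=\mathbf 1\{s=s_1\}+\sum_xy(x)p(s\mid x)-y(s)$\\
\bottomrule
\end{tabular}
\end{center}

The \emph{policy of} a positive vector $y$ plays $a$ at $s$ with probability $y(s,a)/y(s)$. We call $y$ \emph{$\zeta$-balanced} if $|\rho_y(s)|\le\zeta\,y(s)$ for all $s\in\cK$.

\section{Success Event}\label{app:success}

The \emph{success event} is the intersection of all concentration events invoked below. Each comes from Lemma~\ref{lem:conc} or from a standard Chernoff, Azuma or geometric tail bound. Given the past at the moment it concerns, each fails with probability at most $2e^{-L}$. (The union over a grid in Lemma~\ref{lem:dual} counts as one such event.) There are at most $T$ calls and tests, and each uses $\cO((m+1)DT)$ events. By the choice of $L$, the success event has probability at least $1-\delta$. All statements below are made on this event.

\section{Analysis of the Improvement Step}\label{app:improve}

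This appendix proves Lemma~\ref{lem:improve}. Multiplying $\tilde f$ and $\eps$ by the same factor below one preserves the hypotheses, and \eqref{eq:improve} is unchanged by it. So we may assume $\eps\le\Gamma^{-30}$. When the rescaling takes place, $n$ is at most a fixed power of $Z$, which accounts for the term $Z^{c_2}$. We may also assume $n\le T$, since otherwise the call uses fewer than $n$ episodes and does not finish. Hence $\ln C\le\ln n\le L$.

\paragraph{Order of constants} In this appendix, constants in $\cO(\cdot)$ depend on neither $c_0$ nor $c_1$. We write $a\preceq b$ if $a\le Z^{c}b$ for a constant $c$ that may depend on $c_0$ but \emph{not on $c_1$}. We write $a\asymp b$ if $a\preceq b\preceq a$. The constant $c_1$ is chosen last. Thus $a\preceq b/\sqrt\Gamma$ implies $a\le b$, and we use this a bounded number of times. From the definitions,
\begin{equation}\label{eq:scales}
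\begin{gathered}
n\asymp\eps^{-2},\qquad N\asymp(J\eps^2)^{-1},\qquad R\asymp\eps^{-1},\qquad\eta\asymp\kappa\asymp\eps,\qquad\mu(x)\succeq\eps,\\
C/\eta=\eta nH^2=R,\qquad LR\le n\eps/\sqrt{c_0}.
\end{gathered}
\end{equation}

\paragraph{Basic facts} Since $n\mu(s)\succeq1/\eps$, Chernoff's bound gives $\mu(s)/2\le\hat\mu(s)\le2\mu(s)$. The primal update ensures $w_k\ge1/16$ and $\|w_k\|_1\le3C$, and the same holds for $\bar w_j$. The inequality $\kl(u,w)\ge(u-w)^2/(2\max\{u,w\})$ then gives
\begin{equation}\label{eq:UK}
U_k^2\preceq K_k .
\end{equation}
Since $\pi^{(j)}$ is the policy of $\mu\bar w_{j-1}$, the ratio $\beta_j(s,a)$ does not depend on $a$. Hence $\pi^{(j+1)}$ is also the policy of $\bar y_j$. Since replays are exact, $\E_k\ell_k(z)=\cL(y_k,z)$.

\paragraph{Regular rounds} Call round $k$ \emph{regular} if $\|V_{k'}\|\le\Gamma$ for all $k'\le k$ and $\|\beta_{j'}-1\|_\infty\le\Gamma^{-6}$ for all $j'\le j$. This is determined before the round starts. Round $1$ is regular, because $V_1=0$ and $\beta_1=1$. In a regular round, $\beta_j\in[\frac12,2]$ and
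\begin{equation}\label{eq:regular}
q_j\asymp y_k\asymp\mu,\qquad U_k\preceq1,\qquad|\Delta(z_k)|\preceq\Gamma/\sqrt\eps,\qquad\sum_x\mu(x)\E_x\Delta(z_k)^2\preceq\Gamma^2 .
\end{equation}
In particular $\eta|\Delta(z_k)|\preceq\Gamma\sqrt\eps\le\Gamma^{-14}$, so $\eta|\Delta(z_k)|\le1/100$. We always apply concentration bounds to increments multiplied by the indicator that the round is regular. Lemma~\ref{lem:stable} will show that all rounds are regular.

\subsection{Primal and Dual Regret}

Call an occupancy measure $q^\circ$ \emph{admissible} if $w^\circ:=q^\circ/\mu$ satisfies $w^\circ\ge1/8$ and $\|w^\circ\|_1\le C$. In this subsection, $\tau$ is a regular round and sums over $k$ run from $1$ to $\tau$.

\begin{lemma}[Primal regret]\label{lem:primal}
For all admissible $q^\circ$,
\[
\tau F(q^\circ)+\kappa\sum_k\Big\|\frac{w^\circ}{w_k}\Big\|_1+\frac1{2\eta N}\sum_kK_k\le\sum_k\cL(y_k,z_k)+2\kappa Dn+\cO(LR).
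\]
\end{lemma}

\begin{proof}
Let $\Phi_j(w)=\sum_x\kl(w^\circ(x),\beta_j(x)w(x))\ge0$.

\emph{One round.} Suppose the update rescales $\tilde w$ to $\hat w=e^{-\nu}\tilde w$, with $\nu>0$ and $\|\hat w\|_1=2C$. This changes $\Phi_j$ by $\nu\|w^\circ\|_1-(e^\nu-1)\|\beta_j\hat w\|_1\le0$. Raising a coordinate to $1/16$ does not increase $\Phi_j$ either, because $\beta_j/16\le w^\circ$. Since $|\gamma_k|\le1$, the bound $e^\gamma\le1+\gamma+\gamma^2$ gives
\begin{equation}\label{eq:onestep}
\Phi_j(w_{k+1})-\Phi_j(w_k)\le\langle\beta_jw_k-w^\circ,\gamma_k\rangle+\langle\beta_jw_k,\gamma_k^2\rangle .
\end{equation}
Moreover $\gamma_k^2\le3\eta^2X_k^2+\iota$, where $\iota\preceq\eps^4+N^{-2}$. The total contribution of $\iota$ over all rounds is $\preceq J^2\eps^2$, hence at most $1$.

\emph{Damping.} Apply the identity $(w-u)\ln(w/w')=\kl(u,w)+\kl(w,w')-\kl(u,w')$ to $(u,w,w')=(w^\circ,\beta_jw_k,\beta_j\bar w_{j-1})$. It shows that the last term of $\gamma_k$ contributes at most
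\[
\frac1N\Big[\Phi_j(\bar w_{j-1})-\Phi_j(w_k)-\frac12K_k\Big]
\]
to the first inner product in \eqref{eq:onestep}. Over a complete phase, the first two terms sum to at most $\Phi_j(\bar w_{j-1})-\Phi_j(\bar w_j)$, by convexity of $\Phi_j$. Over an incomplete phase, they sum to at most $\Phi_j(\bar w_{j-1})$.

\emph{Summation.} These terms and the left side of \eqref{eq:onestep} telescope, apart from the changes from $\Phi_j$ to $\Phi_{j+1}$. There are at most $2J$ such changes. Each is $\preceq\Gamma^{-6}$, so together they contribute at most $1$. Also $\Phi_1(\mathbf 1)\le C\ln C+D=\cO(CL)$. Sum \eqref{eq:onestep}, divide by $\eta$, and put $Y_k=\langle\beta_jw_k,X_k+4\eta X_k^2\rangle$. This gives
\begin{equation}\label{eq:pathwise}
\sum_k\Big\langle w^\circ,X_k+\eta X_k^2+\frac\kappa{w_k}\Big\rangle+\frac1{2\eta N}\sum_kK_k\le\sum_kY_k+2\kappa Dn+\cO(LR).
\end{equation}

\emph{Concentration.} By Lemma~\ref{lem:conc}(c), for each pair $x$,
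\[
\sum_k\big(X_k(x)+\eta X_k(x)^2\big)\ge\sum_k\mu(x)\E_x\Delta(z_k)-L/\eta .
\]
These events do not involve $q^\circ$. Since $q^\circ$ is an occupancy measure,
\[
\sum_xq^\circ(x)\E_x\Delta(z_k)=\sum_i\lambda_{k,i}\langle q^\circ,f_i\rangle-V_k(s_1)\ge F(q^\circ)-V_k(s_1).
\]
Hence $\sum_k\langle w^\circ,X_k+\eta X_k^2\rangle\ge\tau F(q^\circ)-\sum_kV_k(s_1)-LR$.

By Cauchy--Schwarz and $\|\beta_jw_k\|_1\le6C$, we have $Y_k^2\le24C\langle\beta_jw_k,X_k^2\rangle$. Also $|Y_k|\le C/\eta$. Lemma~\ref{lem:conc}(a) with $\theta=\eta/(24C)$ gives
\[
\sum_kY_k\le\sum_k\sum_xy_k(x)\E_x\big[\Delta(z_k)+5\eta\Delta(z_k)^2\big]+24LR .
\]
Substituting both bounds into \eqref{eq:pathwise} proves the lemma.
\end{proof}

By the minimax theorem, there is a probability vector $\lambda^\star$ such that the truncated MDP with reward $\sum_i\lambda_i^\star f_i$ has optimal value $\max_qF(q)$. Let $V^\star$ be its optimal value function and $z^\star=(\lambda^\star,V^\star)$. Let $\mathcal Z$ be the set of all $(\lambda,V)$ such that $V\in[0,H]^{\cK}$ and $\lambda$ is $\lambda^\star$ or a unit vector $e_i$.

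\begin{lemma}[Dual regret]\label{lem:dual}
For all $z=(\lambda,V)\in\mathcal Z$,
\[
\sum_k\big[\cL(y_k,z_k)-\cL(y_k,z)\big]+\frac{\|V_{\tau+1}-V\|^2}{2\eps\Gamma}\le\cO(LR)+\frac1{4\eta N}\sum_kK_k .
\]
\end{lemma}

\begin{proof}
Call a quantity \emph{negligible} if it is $\preceq\eps\Gamma^3\sum_kU_k^2+1/(\eps\Gamma)$. We have $1/(\eta N)\asymp\eps\Gamma^4$ and $R\asymp1/\eps$. By \eqref{eq:UK}, a bounded number of negligible quantities therefore sum to at most $R+\sum_kK_k/(4\eta N)$. Anything $\preceq\Gamma^5$ is negligible.

\emph{Sampled losses.} Each $\ell_k$ is convex. The standard inequalities for exponential weights and for gradient descent give
\begin{align*}
\sum_k[\ell_k(z_k)-\ell_k(z)]+\frac{\|V_{\tau+1}-V\|^2}{2\eps\Gamma}
\le{}&R\ln(m+1)+\frac1{2R}\sum_k\|\nabla_\lambda\ell_k(z_k)\|_\infty^2\\
&+\frac{\|V\|^2}{2\eps\Gamma}+\frac{\eps\Gamma}2\sum_k\|\nabla_V\ell_k(z_k)\|_*^2 .
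\end{align*}
The first term is at most $LR$, and the third is negligible.

In a round with a replay, $\|\nabla_\lambda\ell_k(z_k)\|_\infty\le2CH(1+U_k)\preceq1$. So its square has conditional mean at most $8CH^2(1+U_k^2)$. By Lemma~\ref{lem:conc}(b) and $nCH^2=R^2$, the second term is $\cO(R)$ plus a negligible quantity.

The derivative of $\ell_k$ in $V(s)$ is zero unless the replay visits $s$. If it does so at step $h$, the derivative is
\[
C\big[\omega_k(x_{h-1})(1+10\eta\Delta_{h-1})-\omega_k(x_h)(1+10\eta\Delta_h)\big],
\]
where the first product is read as $1$ when $h=1$. At $z_k$ its absolute value is $\preceq U_k+\Gamma\sqrt\eps$. The visit has probability $\preceq\mu(s)$. Hence
\[
\E_k\|\nabla_V\ell_k(z_k)\|_*^2\preceq U_k^2+\Gamma^2\eps,\qquad\|\nabla_V\ell_k(z_k)\|_*^2\preceq1/\eps .
\]
By Lemma~\ref{lem:conc}(b), the fourth term is $\preceq\eps\Gamma\sum_kU_k^2+\Gamma^3$, which is negligible.

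\emph{From samples to means.} It remains to bound $|\sum_k(\ell_k-\E_k\ell_k)|$ at the points $z_k$ and at $z$. In a round with a replay, the values of $V$ telescope along the trajectory, so
\[
\ell_k(z)=C\lambda^\top\sum_h\tilde f_h+\ell_k'(z),\qquad
\ell'_k(z):=C\sum_h\big[(\omega_k(x_h)-1)\Delta_h(z)+5\eta\,\omega_k(x_h)\Delta_h(z)^2\big].
\]
Both parts are zero in the other rounds. The first part does not involve $V$. It is at most $CH\le R$ and has conditional second moment at most $CH^2$. Lemma~\ref{lem:conc}(a) with $\theta=1/R$ bounds its deviation by $\cO(LR)$, both for the sequence $\lambda_k$ and for each of the $m+2$ fixed choices of $\lambda$.

For the second part, $|\ell'_k(z_k)|\preceq(U_k+\Gamma\sqrt\eps)\sum_h|\Delta_h(z_k)|$. By \eqref{eq:regular},
\[
|\ell'_k(z_k)|\preceq\Gamma/\sqrt\eps,\qquad\E_k\ell'_k(z_k)^2\preceq\Gamma^2U_k^2+\Gamma^4\eps .
\]
So Lemma~\ref{lem:conc}(a) applies with $\theta=\eps\Gamma$, and the deviation is negligible.

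For fixed $z\in\mathcal Z$ we have $|\ell_k'(z)|\preceq U_k+\eps$. Use the same $\theta$ and take a union bound over a grid of mesh $1/n$ in $\mathcal Z$. The logarithm of the grid size is $\preceq1$, so this replaces $L$ by a quantity that is still $\preceq1$. The deviation remains negligible. Finally, $\ell'_k$ is Lipschitz in $V\in[0,H]^\cK$ with constant $\preceq1$, so moving off the grid adds $\preceq1$ in total.
\end{proof}

Adding the two lemmas gives, for every regular $\tau$, admissible $q^\circ$ and $z\in\mathcal Z$,
\begin{equation}\label{eq:master}
\tau F(q^\circ)+\kappa\sum_k\Big\|\frac{w^\circ}{w_k}\Big\|_1+\frac{\sum_kK_k}{4\eta N}+\frac{\|V_{\tau+1}-V\|^2}{2\eps\Gamma}\le\sum_k\cL(y_k,z)+2\kappa Dn+\cO(LR).
\end{equation}

\subsection{Stability and Feasibility of the Flows}

\begin{lemma}[Stability]\label{lem:stable}
All rounds are regular, and $\frac1n\sum_{k\le n}U_k^2\preceq1/J$. Every $\bar y_j$, and hence $\bar y$, is $\zeta$-balanced for some $\zeta\preceq J\sqrt\eps$.
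\end{lemma}

\begin{proof}
Suppose that round $\tau$ is regular. The measure $\mu$ is admissible, because $C\ge D$. The Bellman optimality equation gives $\E_x\Delta(z^\star)\le0$ for every $x$. Also $|\Delta(z^\star)|\le H$. Therefore
\[
\cL(y_k,z^\star)-F(\mu)\le\max_qF(q)-F(\mu)+5\eta H^2\|y_k\|_1\preceq\eps .
\]
Apply \eqref{eq:master} with $q^\circ=\mu$ and $z=z^\star$. The last two terms on its left side are then each $\preceq n\eps$, so
\begin{equation}\label{eq:energy}
\|V_{\tau+1}-V^\star\|^2\preceq\Gamma,\qquad\sum_{k\le\tau}K_k\preceq N .
\end{equation}
In particular $\|V_{\tau+1}\|\le\Gamma$.

Now suppose that $\tau$ ends phase $j$. Fix $s\in\cK$, and let $u_k$ be the derivative of $\ell_k$ in $V(s)$ at $z_k$. Summing the dual update over the phase gives
\[
\Big|\sum_{k\in\text{phase }j}u_k\Big|\le\frac{\hat\mu(s)}{\eps\Gamma}\cdot\frac{2\Gamma}{\sqrt{\hat\mu(s)}}\preceq\frac{\sqrt{\mu(s)}}\eps .
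\]
We have $|u_k|\preceq1$ and $\E_ku_k^2\preceq\mu(s)$. By Lemma~\ref{lem:conc}(a) with $\theta=(N\mu(s))^{-1/2}\preceq\sqrt{J\eps}$, replacing $u_k$ by $\E_ku_k$ changes the sum by $\preceq\sqrt{N\mu(s)}$.

The mean $\E_ku_k$ is the derivative of $\cL(y_k,\cdot)$ in $V(s)$ at $z_k$. It equals $\rho_{y_k}(s)$ plus the derivative of the squared terms. By \eqref{eq:regular}, the latter is $\preceq\mu(s)\Gamma\sqrt\eps$ in absolute value. Since $\rho_y$ is affine in $y$ and $\bar y_j(s)\succeq\mu(s)\succeq\eps$, we obtain
\[
\frac{|\rho_{\bar y_j}(s)|}{\bar y_j(s)}\preceq\frac1{\eps N\sqrt{\mu(s)}}+\frac1{\sqrt{N\mu(s)}}+\Gamma\sqrt\eps\preceq J\sqrt\eps .
\]
The policy of $\bar y_j$ is $\pi^{(j+1)}$, and $\beta_{j+1}/\beta_j=q_{j+1}/\bar y_j$. So Lemma~\ref{lem:flow} gives $\|\beta_{j+1}-\beta_j\|_\infty\preceq J\sqrt\eps$. The same holds for all earlier phases, and hence $\|\beta_{j+1}-1\|_\infty\preceq J^2\sqrt\eps\le\Gamma^{-7}$. This is at most $\Gamma^{-6}$.

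Thus round $\tau+1$ is regular, whether or not it starts a new phase. By induction all rounds are regular. The bound on $\sum_kU_k^2$ follows from \eqref{eq:UK} and \eqref{eq:energy}.
\end{proof}

\subsection{The Returned Policy}

Let $\bar\pi$ be the policy of $\bar y$. Let $V^i$ be its value function for $f_i$ in the truncated MDP, and put $z^i=(e_i,V^i)\in\mathcal Z$.

\begin{lemma}[Output]\label{lem:output}
We have $\mu'\ge0.95\,\bar y$, and $\cL(\bar y,z^i)\le\langle\mu',f_i\rangle+\cO(LR/n)$ for every $i$.
\end{lemma}

\begin{proof}
Fix $i$, and let $\psi(x)=\E_x\Delta(z^i)\in[-H,H]$ be the advantage function of $\bar\pi$. Then
\begin{equation}\label{eq:adv}
\sum_a\bar y(s,a)\psi(s,a)=0\qquad\text{for all }s\in\cK .
\end{equation}

\emph{Total variance.} On every cut trajectory, $|\sum_h\Delta_h(z^i)|=|\sum_h\tilde f_{i,h}-V^i(s_1)|\le H$. Under $\bar\pi$ the summands are martingale differences. By Lemmas~\ref{lem:stable} and~\ref{lem:flow}, $\bar y\le2q^{\bar\pi}$. Hence
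\begin{equation}\label{eq:ltv}
\sum_x\bar y(x)\E_x\Delta(z^i)^2\le2H^2,\qquad\cL(\bar y,z^i)\le V^i(s_1)+10R/n .
\end{equation}
Since $\mu'$ is an occupancy measure, $\langle\mu',f_i\rangle-V^i(s_1)=\langle\mu',\psi\rangle$. For the second claim it is therefore enough to show that $|\langle\mu',\psi\rangle|=\cO(LR/n)$.

\emph{Replacing $\mu'$ by $\hat y$.} The replays that build $\hat y$ do not affect the iterates. Condition on the data of all rounds, which fixes $\bar y$ and $\psi$. These $JN'\ge n/C$ replays are then independent, and $\E\hat y=\bar y$. Lemma~\ref{lem:conc}(a) with $\theta=\eps/\sqrt{\mu(x)}$ gives
\[
|\hat y(x)-\bar y(x)|\preceq\eps\sqrt{\mu(x)}\preceq\sqrt\eps\,\bar y(x).
\]
So $\hat y$ is also $\zeta$-balanced for some $\zeta\preceq J\sqrt\eps$. By Lemma~\ref{lem:flow}, $\|\mu'/\hat y-1\|_\infty\preceq J\sqrt\eps$. This proves $\mu'\ge0.95\,\bar y$. The ratio $\mu'/\hat y$ depends only on the state, so \eqref{eq:adv} gives
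\[
|\langle\mu'-\hat y,\psi\rangle|\le\sum_s\Big|\frac{\mu'(s)}{\hat y(s)}-1\Big|\,\Big|\sum_a(\hat y-\bar y)(s,a)\,\psi(s,a)\Big|\preceq J\eps^{3/2}.
\]
This is at most $R/n$.

\emph{Bounding $\langle\hat y,\psi\rangle$.} Put $\bar\omega_j=\bar w_j/\bar w_{j-1}$. The quantity $\langle\hat y,\psi\rangle$ has mean zero by \eqref{eq:adv}. It is the average over the $JN'$ replays of
\[
W=\sum_h\bar\omega_j(x_h)\psi(x_h)=\sum_h\Delta_h(z^i)-\sum_h\big(\Delta_h(z^i)-\psi(x_h)\big)+\sum_h(\bar\omega_j(x_h)-1)\psi(x_h).
\]
The middle sum is a martingale under any policy. Therefore
\[
\E W^2\le3H^2+3\sum_xq_j(x)\E_x\Delta(z^i)^2+3H^4\|\bar\omega_j-1\|_\infty^2 .
\]
By Jensen's inequality and Lemma~\ref{lem:stable}, $\frac1J\sum_j\|\bar\omega_j-1\|_\infty^2\preceq1/J$. Since $\bar y_j=q_j\bar\omega_j$, this also gives $\|\frac1J\sum_jq_j-\bar y\|_1\preceq J^{-1/2}$. Together with \eqref{eq:ltv}, the average of $\E W^2$ over the replays is $\cO(H^2)$. Also $|W|\preceq1$. Lemma~\ref{lem:conc}(a) with $\theta=\eta$ now gives
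\[
|\langle\hat y,\psi\rangle|\le\cO(\eta H^2)+\frac{LC}{\eta n}=\cO(LR/n).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:improve}}

\paragraph{Value and coverage} Let $\cov(q\mid\mu)\le C$ and put $q^\circ=\frac78q+\frac18\mu$. This measure is admissible. By concavity of $F$ and the hypothesis on $\mu$, we have $F(q^\circ)\ge F(q)-\frac3{16}\eps$.

Let $\bar w=\frac1n\sum_kw_k$. By Lemma~\ref{lem:output} and regularity, $\mu'\ge0.9\,\mu\bar w$. Jensen's inequality then gives
\[
\frac1n\sum_k\Big\|\frac{w^\circ}{w_k}\Big\|_1\ge\Big\|\frac{q^\circ}{\mu\bar w}\Big\|_1\ge\frac12\cov(q\mid\mu').
\]
Apply \eqref{eq:master} with $\tau=n$ and $z=z^i$, and divide by $n$. Since $\cL$ is affine in its first argument, Lemma~\ref{lem:output} yields
\[
F(q)-\frac{3\eps}{16}+\frac\kappa2\cov(q\mid\mu')\le\langle\mu',f_i\rangle+\frac\eps{50}+\cO(LR/n).
\]
By \eqref{eq:scales}, we can choose $c_0$ so that the last term is at most $\eps/25$. Taking the minimum over $i$ proves \eqref{eq:improve}, because $\frac3{16}+\frac1{50}+\frac1{25}<\frac14$.

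\paragraph{Number of episodes} Outside the replays, the call uses $2n$ episodes. A replay in phase $j$ uses on average $\cov(q_j\mid\mu)=\|\beta_j\bar w_{j-1}\|_1\le6C$ episodes. Each round has a replay with probability $1/C$, and there are $JN'\le2n/C$ further replays. So the conditional means of the replay costs add up to at most $18n$.

Each wait is geometric with success probability at least $\eps/Z$. On the success event, none exceeds $\lceil LZ/\eps\rceil$. Truncate the waits at this value, so that one replay costs $\preceq1/\eps$. Lemma~\ref{lem:conc}(b) then bounds the total cost by $36n$ plus a quantity $\preceq1/\eps$. This is $\cO(n)$. \qed

\section{Regret Analysis}

From here on, $c_0$, $c_1$ and $c_2$ are fixed absolute constants.

\subsection{Proof of Lemma \ref{lem:refine}}

We show that the following statements hold at the start, after every expansion and after every halving.
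\begin{enumerate}[label=(I\arabic*)]
\item $\pib\in\Pi_\eps$.
\item $\cov(q^\pi\mid\mu)\le C_0$ for all $\pi\in\Pi_\eps$.
\item $\cut(\pi)\le4SHC_0\max\{\eps,Q\eps_{\min}\}/G$ for all $\pi\in\Pi_\eps$.
\item For every pair $x$, some $\pi\in\Pi_\eps$ has $q^\pi(x)\ge\eps/(2AG)$.
\end{enumerate}
At the start, $\eps=G\ge H$, so $\Pi_\eps=\Pi$. Also $\mu(s_1,a)=1/A$, and the bound in (I3) exceeds one. So all four hold.

\paragraph{Effect of a call} Let $\eps>\eps_{\min}$. By (I2) and (I4),
\begin{equation}\label{eq:mumin}
\mu(x)\ge\eps/(2AC_0G)\ge\eps/Z\qquad\text{for all }x .
\end{equation}
By (I3) and the choice of $G$, every $\pi\in\Pi_\eps$ has $\cut(\pi)\le\eps/(4H)$. By \eqref{eq:cut}, it therefore has $F(q^\pi)\ge F(\pi)-\eps/4$. Since $\max_qF(q)\le F^\star$, (I1) and \eqref{eq:mumin} give both hypotheses of Lemma~\ref{lem:improve}.

Consider any call for which (I1), (I3) and \eqref{eq:mumin} hold, and for which $\cov(q^\pi\mid\mu)\le C$ on $\Pi_\eps$. Applying \eqref{eq:improve} to a maximiser of $F$ shows that the output lies in $\Pi_{\eps/2}$. Applying it to any $\pi\in\Pi_\eps$, and using $F(\mu')\le F^\star$, gives
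\[
\cov(q^\pi\mid\mu')\le\frac{200D}\eps\Big(\frac\eps4+\frac{5\eps}4\Big)=C_0 .
\]
So (I1) and (I2) hold after the call, both at accuracy $\eps$ and at accuracy $\eps/2$.

\paragraph{Expansion} Here $\eps\ge Q\eps_{\min}$. By Chernoff's bound, $\pib$ was cut at the added state with probability at least $\eps/(2G)$. It is uniform there, so each new pair has $\mu(x)\ge\eps/(2AG)$. Enlarging $\cK$ can only increase occupancies and decrease cut probabilities. Hence (I3), (I4) and \eqref{eq:mumin} hold for the new $\cK$.

For $\pi\in\Pi_\eps$, the total increase of $q^\pi$ is at most $H$ times its old cut probability. So after the enlargement
\[
\cov(q^\pi\mid\mu)\le C_0+H\cdot\frac{4SHC_0\eps}G\cdot\frac{2AC_0G}\eps\le C_1 .
\]
The call with $C=C_1$ therefore restores (I2) and keeps (I1).

\paragraph{Halving} The call with $C=C_0$ gives (I1) and (I2) at accuracy $\eps/2$. For (I4), mix the old policy equally with a maximiser of $F$. The mixture lies in $\Pi_{\eps/2}$ and keeps at least half of the occupancy.

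If $\eps<Q\eps_{\min}$, then the bound in (I3) does not change and $\Pi_\eps$ shrinks. Otherwise the last test found no state. By Chernoff's bound, the tested policy is cut at each state with probability at most $2\eps/G$. By (I2), $q^\pi\le C_0\mu$ for all $\pi\in\Pi_\eps$. The cut probability is a non-negative linear function of $q^\pi$, so $\cut(\pi)\le2SHC_0\eps/G$. This is (I3) at accuracy $\eps/2$.

\paragraph{Total cost} Every episode executes the current $\pib$, so (I1) gives $\pi_t\in\Pi_{\eps_t}$. The sum $\sum_t\eps_t$ has four parts.
\begin{itemize}[leftmargin=12pt]
\item A halving contributes $\cO(H^2DL^2/\eps)+\eps Z^{c_2}$. These terms form geometric series, with total $\cO(H^2DL^2/\eps_{\min})+2GZ^{c_2}$.
\item There are at most $SH$ expansions, each with $\eps\ge SHC_1\eps_{\min}$. They contribute $\cO(H^2L^2/\eps_{\min})+SHGZ^{c_2}$.
\item There are $SH+\cO(L)$ tests, and each contributes at most $9LG$.
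\item The episodes after the loop contribute at most $T\eps_{\min}$.
\end{itemize}
Substituting $\eps_{\min}=LH\sqrt{D/T}$ proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $\phi(v)=\min_\pi\phi_v(\pi)$. This function is $1$-Lipschitz, and it is convex because policies can be mixed. If $\phi(v)<0$, then some feasible policy has reward above $v$. Hence $\phi(v)\ge0$ for $v\ge v^\star$, and $\phi(v^\star)=0$.

\paragraph{One run} Consider a run with target $v\in[v^\star,H]$. Let $\Sigma_\tau$ be the largest of its $m+1$ sums after $\tau$ episodes. By Azuma's inequality, $\Sigma_\tau$ is within $3H\sqrt{TL}$ of $\max_i\sum_{t\le\tau}(H-2V_{f_i}^{\pi_t})$. This maximum is at least $\tau\phi(v)$, as one sees by mixing $\pi_1,\dots,\pi_\tau$ uniformly. It is at most $\sum_{t\le\tau}\phi_v(\pi_t)$, and Lemma~\ref{lem:refine} gives
\begin{equation}\label{eq:cert}
\phi_v(\pi_t)\le\phi(v)+2\eps_t .
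\end{equation}
So $|\Sigma_\tau-\tau\phi(v)|\le B$.

If the run reaches its $\tau$th episode, then $\Sigma_{\tau-1}<10B$. Since $\phi(v)\le H\le B$, this implies
\begin{equation}\label{eq:age}
\tau\phi(v)\le12B .
\end{equation}
Hence $\sum_t\phi_v(\pi_t)\le13B$ over the whole run. Because $v\ge v^\star$, the number $\phi_v(\pi_t)$ is non-negative and bounds both the regret and the violation of episode $t$. So the run adds at most $13B$ to each criterion. If run $l$ ends, then also $\tau_l\phi(v_l)\ge9B$, and so
\[
b_l\le\phi(v_l)\le\tfrac43b_l .
\]

\paragraph{The targets stay above $v^\star$} By the Lipschitz property, $v_1-v^\star\ge\phi(v_1)\ge d_1$. Now let $l\ge2$, and suppose that $v_l\ge v^\star$ and that run $l$ ends. Then $\phi(v_l)>0$, so $v^\star<v_l<v_{l-1}$. Convexity gives
\[
0<\frac{b_l}{v_l-v^\star}\le\frac{\phi(v_l)-\phi(v^\star)}{v_l-v^\star}\le\frac{\phi(v_{l-1})-\phi(v_l)}{d_{l-1}}\le\frac{\frac43b_{l-1}-b_l}{d_{l-1}} .
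\]
Hence $0<d_l\le v_l-v^\star$.

\paragraph{Number of runs} Put $\theta=3b_l/(4b_{l-1})\in(0,1)$. Then
\[
\frac{d_l/b_l^2}{d_{l-1}/b_{l-1}^2}=\frac9{16\,\theta(1-\theta)}\ge\frac94 .
\]
We have $d_1/b_1^2\ge1/H$. Also $d_l/b_l^2\le HT^2$, because $d_l\le H$ and $b_l\ge1/T$. So there are $\cO(\ln(2HT))=\cO(L)$ runs, and both criteria are $\cO(LB)$. This is the stated bound.

\paragraph{Memory and time} The algorithm stores $\cK$, $\pib$, $\hat\mu$, $w_k$, $\bar w_{j-1}$, the running sum for $\bar w_j$, $\hat y$, $V_k$, $\lambda_k$, the test counts and the $m+1$ sums. The vector $X_k$ and the gradients of $\ell_k$ at $z_k$ are accumulated one outcome at a time. This is a bounded number of arrays of length at most $D$ or $m+1$. Each array is updated a bounded number of times per episode, apart from $\cO(m+A)$ operations at each step. \qed

\subsection{Proof of Theorem \ref{thm:safe}}

Suppose that DRPD is about to play the $\tau$th episode of a run, at accuracy $\eps$. By \eqref{eq:cert} and \eqref{eq:age}, the regret and the violation of its policy are at most the known number
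\[
u=\min\{H,\ 2\eps+12B/\tau\}.
\]
Over at most $T$ episodes of DRPD, these numbers sum to $\cO(L^2B)$.

In each episode, execute the policy of DRPD with probability $\theta=\xi/(\xi+u)$ and pass it the trajectory. Otherwise execute $\pi^0$ and leave DRPD paused. DRPD sees data with the same law as before, so its guarantees hold. The shortfall of the mixture on each constraint is at most $\theta u-(1-\theta)\xi=0$. Its regret is at most
\[
\theta u+(1-\theta)H=\theta u(1+H/\xi)\le2H\theta u/\xi .
\]
By Lemma~\ref{lem:conc}(b), the sum of $\theta u$ over all episodes is at most $4HL$ plus twice the sum of $u$ over the episodes given to DRPD. So the regret is $\cO(HL^2B/\xi)$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The symbols introduced in this appendix are local to it.

\paragraph{Construction} Let $M=\lfloor(S-6)/4\rfloor$ and $n=2M+1$. Each step has a waiting state, a sink, $n+1$ \emph{decision} states, and \emph{payoff} states numbered $0,\dots,n$. This makes $4M+6\le S$ states.

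Whatever the actions, an episode passes through waiting states and enters a decision state that is uniform among the $(H-2)(n+1)$ decision states of steps $2,\dots,H-1$. It then moves to a payoff state and then to the sink. In payoff state $j$, the first action gives reward $j/n$ and utility $0$, and the other actions give reward $0$ and utility $1$. All other rewards and utilities are zero.

A member $\sigma$ of the family specifies a permutation $\sigma_{s,i}$ of $[A]$ for each decision state $s$ and each $i\in[M]$. Put $u_l=l/(A+1)$. For a decision pair $x=(s,a)$, let $\psi_x$ be linear between consecutive integers and zero at all integers outside $\{1,\dots,2M\}$, with
\[
\psi_x(2i-1+u)=2u_lu-u_l^2\qquad\text{for }u\in[0,1],\ i\in[M],\ l=\sigma_{s,i}(a).
\]
The probability of moving from $x$ to payoff state $j$ is
\[
p(j\mid x)=\frac{4+\psi_x(j-1)-2\psi_x(j)+\psi_x(j+1)}{4(n+1)} .
\]
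These numbers are non-negative because $|\psi_x|\le1$. They sum to one because the second differences telescope.

\paragraph{Optimal actions} For $\lambda\in[0,1]$, consider the reward $r+\lambda g$. Summation by parts shows that the optimal action value at $x$ is
\[
\sum_{j=0}^np(j\mid x)\max\{j/n,\lambda\}=\frac1{n+1}\sum_{j=0}^n\max\{j/n,\lambda\}+\frac{\psi_x(n\lambda)}{4n(n+1)} .
\]
Take $\lambda=(2i-1+u_l)/n$. Then $\psi_{(s,a)}(n\lambda)=u_l^2-(u_l-u_{\sigma_{s,i}(a)})^2$. So the best action at $s$ is $\sigma_{s,i}^{-1}(l)$, and every other action is worse by at least $\gamma:=1/(4n(n+1)(A+1)^2)$.

The optimal policy for $r+\lambda g$ takes the utility exactly when $j\le2i-1$. Its expected utility is therefore
\[
\alpha_{i,l}:=\frac{2i+u_l/2}{n+1},
\]
which does not depend on $\sigma$. Let the announced threshold be $\alpha_{i,l}$, with $(i,l)$ uniform on $[M]\times[A]$. The policy just described maximises the Lagrangian and meets the constraint with equality, so it solves the CMDP. Consequently, for every policy $\pi$,
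\begin{equation}\label{eq:wrong}
\begin{split}
[v^\star-V_r^\pi]_++[\alpha_{i,l}-V_g^\pi]_+&\ge(v^\star-V_r^\pi)+\lambda(\alpha_{i,l}-V_g^\pi)\\
&\ge\gamma\,\mathbb P_\pi\big(\text{the action at the decision state $s$ is not }\sigma_{s,i}^{-1}(l)\big).
\end{split}
\end{equation}

\paragraph{Counting bits} Draw all $P=(H-2)(n+1)M=\Omega(S^2H)$ permutations independently and uniformly. Since $A!\ge A^{A/2}$, the entropy of $\sigma$ is at least $\frac12PA\log_2A$.

Fix an episode, and let $W$ consist of the learner's $b$ bits and its seed. Then $I(\sigma;W)\le b$. The triple $(s,i,l)$ is uniform and independent of $(\sigma,W)$. Nothing observed in the episode before the decision carries further information about $\sigma$. So for each triple, the learner's action is an estimate of $\sigma_{s,i}^{-1}(l)$ from $W$ and independent randomness.

Suppose that the average error probability of these estimates is at most $1/20$. Let $h_2$ be the binary entropy. By subadditivity, Fano's inequality and concavity, the conditional entropy of $\sigma$ given $W$ is at most
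\[
PA\big(h_2(\tfrac1{20})+\tfrac1{20}\log_2A\big)\le0.34\,PA\log_2A .
\]
This forces $b\ge0.16\,PA\log_2A$. For smaller $b$, the error probability therefore exceeds $1/20$ in every episode. By \eqref{eq:wrong}, the expected total loss is then at least $\gamma T/20=\Omega(T/(S^2A^2))$. \qed

\section{Preparation Lemmas}

The first lemma collects standard Freedman-type bounds.

\begin{lemma}[Concentration]\label{lem:conc}
Let $(Y_k)$ be an adapted sequence and let $\theta,M>0$ be fixed. Each of the following holds with probability at least $1-2e^{-L}$, simultaneously for all $\tau$, with sums over $k\le\tau$.
\begin{enumerate}[label=(\alph*)]
\item If $\theta|Y_k|\le1$, then $|\sum_k(Y_k-\E_kY_k)|\le\theta\sum_k\E_kY_k^2+L/\theta$.
\item If $0\le Y_k\le M$, then $\sum_kY_k\le2\sum_k\E_kY_k+2ML$ and $\sum_k\E_kY_k\le2\sum_kY_k+4ML$.
\item If $\theta|Y_k|\le\frac12$, then $\sum_k\E_kY_k\le\sum_k(Y_k+\theta Y_k^2)+L/\theta$.
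\end{enumerate}
\end{lemma}

\begin{proof}
For $|u|\le1$ we have $e^u\le1+u+u^2$. Hence $\exp(\sum_k[\pm\theta(Y_k-\E_kY_k)-\theta^2\E_kY_k^2])$ is a supermartingale for either sign, and Ville's inequality gives (a). Part (b) follows from (a) with $\theta=1/(2M)$. For $|u|\le\frac12$ we have $e^{-u-u^2}\le1-u$. Hence $\exp(\sum_k[\theta\E_kY_k-\theta Y_k-\theta^2Y_k^2])$ is a supermartingale, which gives (c).
\end{proof}

\begin{lemma}[Balanced flows]\label{lem:flow}
Let $y>0$ be $\zeta$-balanced with $\zeta\le1/(2H)$, and let $q$ be the occupancy measure of its policy. Then $q(s,a)/y(s,a)$ does not depend on $a$, and it differs from $1$ by at most $2H\zeta$.
\end{lemma}

\begin{proof}
The ratio equals $q(s)/y(s)$. At $s_1$ it lies in $[1-\zeta,1+\zeta]$. At any later state,
\[
q(s)=\sum_xq(x)p(s\mid x),\qquad\sum_xy(x)p(s\mid x)=y(s)+\rho_y(s).
\]
By induction, the ratio at step $h$ lies in $[(1-\zeta)^h,(1+\zeta)^h]$, and this interval is contained in $[1-2H\zeta,1+2H\zeta]$.
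\end{proof}

\end{document}
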